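\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Runge-Kutta-Nystr\"om Methods for Hamiltonian Flows with H\"older Continuous Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the accuracy of randomized integrators for Hamiltonian flows whose force is only $\alpha$-H\"older continuous, in fixed dimension $d\ge2$ and over a fixed duration. For $1/2<\alpha<1$ and an initial condition with a density, a volume-preserving randomized Runge-Kutta-Nystr\"om method has error $O(h^{\alpha+1/2})$ in probability. No algorithm has a better order uniformly over the H\"older class, and for $\alpha<1/2$ none converges uniformly over it. For $\alpha>1-1/\min\{d,9+\log_2d\}$, we prove that the trajectory from almost every initial point is unique among all classical solutions and is Lipschitz stable under arbitrary residuals. In this range, the rRKN 2.5 scheme of Bou-Rabee and Kleppe, which does not preserve volume, is $L^2$-accurate of order $\alpha+1/2$ from almost every initial point.
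\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) moves by following Newton's equation $\ddot q=\F(q)$, with $\F=-\nabla U$, from a random initial state. Its unadjusted form uses a time integrator in place of the flow. If the integrator evaluates the force at a random time within each step, its quadrature errors become martingale differences and half an order of accuracy is gained. This gives order $3/2$ for Lipschitz forces \cite{SL,BM}. Bou-Rabee and Kleppe \cite{BK} constructed a randomized Runge-Kutta-Nystr\"om (rRKN) scheme of order $5/2$ for forces with a Lipschitz derivative.

Randomized integrators go back to Stengle \cite{St}, and their optimal orders for smooth vector fields are known \cite{HM}. The theory allows very rough dependence on time \cite{KW}. Dependence on the state is required to be Lipschitz, because local errors are propagated by Gr\"onwall's inequality. Recent high-order methods \cite{Adams} and recent sharp analyses of samplers \cite{CCLZ} make the same requirement.

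The orders $3/2$ and $5/2$ both equal $\alpha+1/2$, where $\alpha$ counts the derivatives of the force. We ask whether this rule survives for $\alpha<1$. The local error estimates do. The obstacle is stability: solutions can branch, as they do for $\ddot q=\operatorname{sign}(q)|q|^\alpha$ at rest at the origin, so it is unclear what an integrator should converge to.

The DiPerna-Lions theory selects a volume-preserving flow when the force has one weak derivative \cite{DL,Am}. The closest earlier work is by Champagnat and Jabin \cite{CJ}, who used the second-order structure to obtain such a flow for $\F\in H^{3/4}\cap L^\infty$. They left open the optimal exponent, and also uniqueness among \emph{all} solutions. The second question matters numerically, since a method that does not preserve volume might follow exceptional trajectories. For first-order Sobolev fields, uniqueness of the flow and almost everywhere uniqueness of trajectories are known to differ \cite{CC,BCD}. The exponent $1/2$ has recently appeared for random velocity fields \cite{CHR} and for kinetic equations driven by Brownian motion \cite{Kin}. In our setting the force is arbitrary and the dynamics has no noise. We know of no earlier order of convergence for a general H\"older force in this setting.

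We prove three results.
\begin{enumerate}
\item[(i)] For $\alpha>1/2$, in every dimension, a volume-preserving rRKN scheme started from a density has order $\alpha+1/2$ in probability (Theorem~\ref{thm:vp}).
\item[(ii)] For $d\ge2$ and $\alpha>1-1/\min\{d,9+\log_2d\}$, almost every trajectory satisfies the same linear stability estimate as for a Lipschitz force (Theorem~\ref{thm:stab}). This answers the second question of \cite{CJ} for H\"older forces in that range. It also shows that the scheme of \cite{BK}, unchanged, is $L^2$-accurate of order $\alpha+1/2$ from almost every initial point (Theorem~\ref{thm:L2}).
\item[(iii)] For $d\ge2$, no algorithm improves the order in (i) uniformly over the H\"older class, and for $\alpha<1/2$ no algorithm converges uniformly over it (Theorem~\ref{thm:lower}).
\end{enumerate}
All constants may depend on the dimension. We do not treat $\alpha=1/2$. The threshold in (ii) is sharp for $d=2$, and we do not know the sharp threshold for $d\ge3$.

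The proofs have four components.
\begin{enumerate}
\item[(a)] Integration along trajectories gains almost half a derivative whenever their \emph{relative} motion is nearly straight (Lemma~\ref{lem:avg}). A stopping argument shows that this property sustains itself (Lemma~\ref{lem:rel}). The gain is that of velocity averaging \cite{GLPS}. We obtain it by an induction on scales in the spirit of \cite{PS}, and use it through averaged fields as in \cite{CG}.
\item[(b)] Local errors are combined along a binary tree (Lemma~\ref{lem:prob}), as in the sewing lemma \cite{Gu}.
\item[(c)] A maximal estimate controls all perturbations of a trajectory at once (Lemma~\ref{lem:max}). Its logarithmic dependence on $d$ comes from iterating a two-slice bound, an idea from Bourgain's work on Besicovitch sets \cite{Bo}.
\item[(d)] The lower bounds use thin random layers of potential (Lemma~\ref{lem:screen}). They combine the hidden bumps of information-based complexity \cite{HM} with stochastic acceleration \cite{KP}.
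\end{enumerate}

Section~\ref{sec:alg} defines the schemes and the HMC chain. Section~\ref{sec:theory} states the theorems and lemmas, and then proves them in that order.

\section{The Randomized Algorithms}\label{sec:alg}

\subsection{Two Randomized Runge-Kutta-Nystr\"om Schemes}

We approximate solutions of
\begin{equation}\label{exact}
\dot q_t=v_t,\qquad \dot v_t=\F(q_t),\qquad (q_0,v_0)=z=(x,v)\in\R^{2d}.
\end{equation}
Throughout, $0<h\le1$, $T/h\in\mathbb N$, $t_i=ih$, and $Z_i=(Q_i,V_i)$ is the numerical state at time $t_i$. The variables $\U_i$ below are i.i.d.\ and independent of the initial conditions.

The \emph{rRKN 2.5 scheme} of \cite{BK} draws $\U_i$ with density $2u$ on $[0,1]$ and sets
\begin{equation}\label{rrkn}
\begin{aligned}
p_i(s)&=Q_i+sV_i+\tfrac{s^2}2\F(Q_i), & \Delta_i&=\U_i^{-1}\big(\F(p_i(\U_ih))-\F(Q_i)\big),\\
Q_{i+1}&=p_i(h)+\tfrac{h^2}6\Delta_i, & V_{i+1}&=V_i+h\F(Q_i)+\tfrac h2\Delta_i .
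\end{aligned}
\end{equation}
The \emph{volume-preserving rRKN scheme} draws $\U_i$ uniformly from $[0,1/2]$ and sets
\begin{equation}\label{vp}
\begin{aligned}
\F_i^-&=\F(Q_i+\U_ihV_i),\qquad \F_i^+=\F\big(Q_i+(1-\U_i)hV_i+\tfrac{h^2}2(1-2\U_i)\F_i^-\big),\\
Q_{i+1}&=Q_i+hV_i+\tfrac{h^2}2\big((1-\U_i)\F_i^-+\U_i\F_i^+\big),\qquad V_{i+1}=V_i+\tfrac h2(\F_i^-+\F_i^+).
\end{aligned}
\end{equation}
A step of \eqref{vp} is free motion interrupted by two kicks, at times $\U_ih$ and $(1-\U_i)h$. It is a composition of shears, so it preserves Lebesgue measure for any continuous $\F$. This is the two-stage palindromic splitting \cite{BCS} with a random parameter. Choosing such integrators at random was proposed in \cite[Appendix A]{BM}. Both schemes use two force evaluations per step.

\subsection{Application to Unadjusted Hamiltonian Monte Carlo}\label{sec:hmc}

A transition of unadjusted HMC from $x$ draws $\xi\sim\mathcal N(0,I_d)$, runs an integrator from $(x,\xi)$ for duration $T$, and returns the final position. Exact HMC uses a flow $\varphi_T$ of \eqref{exact} instead. For H\"older forces this flow has to be specified. We use the limit of mollified flows from Theorem~\ref{thm:vp}. Remark~\ref{rem:hmc} shows that it preserves the Gibbs measure $\mu\propto e^{-U(x)-|v|^2/2}$ and compares the two chains.

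\section{Theory}\label{sec:theory}

We write $B_R$ for the closed ball of radius $R$ about the origin and $|A|$ for Lebesgue measure. Constants $C$ may change from line to line.

\subsection{Accuracy Theorems}

\begin{assumption}\label{A}
There are $L>0$ and $\alpha\in(0,1)$ such that $|\F(0)|\le L$ and
\[
|\F(x)-\F(y)|\le L\big(|x-y|^\alpha+|x-y|\big)\qquad\text{for all }x,y\in\R^d .
\]
\end{assumption}

The linear term allows confining potentials. The upper bounds do not use that $\F$ is a gradient.

Fix a real Schwartz function $\varrho$ whose Fourier transform equals $1$ on $B_1$ and vanishes outside $B_2$. For $\Lambda\in\{1,2,4,\dots\}$ put $\F^\Lambda=\Lambda^d\varrho(\Lambda\,\cdot)*\F$. This force is smooth and globally Lipschitz, and $\|\F-\F^\Lambda\|_\infty\le C\Lambda^{-\alpha}$. Its flow $\varphi_t^\Lambda$ preserves volume. For $t\le T$, it maps $B_R$ into a ball that does not depend on $\Lambda$.

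\begin{theorem}[Accuracy of volume-preserving rRKN]\label{thm:vp}
Suppose Assumption~\ref{A} holds with $\alpha>1/2$. As $\Lambda\to\infty$, $\varphi^\Lambda_t(z)$ converges to a solution $\varphi_t(z)$ of \eqref{exact}, locally in measure in $z$ and locally uniformly in $t$.

For all $T,R,D,\eps>0$ there is $C=C(d,\alpha,L,T,R,D,\eps)$ with the following property. If $Z$ and $Z_0$ are random points of $B_R$, each with density at most $D$, then the scheme \eqref{vp} started at $Z_0$ satisfies
\begin{equation}\label{eq:vp}
P\Big(\max_{t_k\le T}|Z_k-\varphi_{t_k}(Z)|\le C\big(h^{\alpha+1/2}+|Z_0-Z|\big)\Big)\ \ge\ 1-\eps .
\end{equation}
\end{theorem}

If $Z_0=Z$ has an arbitrary density, condition on a bounded set where that density is bounded. Then \eqref{eq:vp} holds with a constant that also depends on the law of $Z$.

The next theorem places no condition on how an approximate trajectory is produced. Put
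\[
\nu_d=\min\{d,\ 9+\log_2d\}.
\]

\begin{theorem}[Stability of almost every trajectory]\label{thm:stab}
Let $d\ge2$ and suppose Assumption~\ref{A} holds with $\alpha>1-1/\nu_d$. For almost every $z=(x,v)$, equation \eqref{exact} has exactly one solution $q$. Moreover, for each $T$ there is a finite $C=C(\F,z,T)$ such that every Lipschitz curve $\tilde q:[0,T]\to\R^d$ satisfies
\begin{equation}\label{eq:stab}
\|\tilde q-q\|_\infty+\|\dot{\tilde q}-\dot q\|_\infty\le C\big(|\tilde q_0-x|+\|\mathsf r\|_\infty\big),
\qquad \mathsf r_t:=\dot{\tilde q}_t-v-\int_0^t\F(\tilde q_s)\,ds .
\end{equation}
\end{theorem}

The condition reads $\alpha>1/2$ for $d=2$ and $\alpha>2/3$ for $d=3$.

\begin{theorem}[$L^2$-accuracy of rRKN 2.5]\label{thm:L2}
Under the hypotheses of Theorem~\ref{thm:stab}, for almost every $z$ and every $T$ there is a finite $C=C(\F,z,T)$ such that the scheme \eqref{rrkn} started at $z$ satisfies
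\[
\Big(E\max_{t_k\le T}|Z_k-(q_{t_k},v_{t_k})|^2\Big)^{1/2}\le C\,h^{\alpha+1/2}.
\]
\end{theorem}

For the lower bounds, an \emph{$n$-query algorithm} receives the initial condition, evaluates $(U,\nabla U)$ at $n$ points, and returns a point of $\R^{2d}$. The points may be chosen adaptively and at random.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge2$ and $T=2$. Let $Z$ be uniform on the box where $x_1\in[-2,-1]$, $v_1\in[3,4]$, and all other coordinates lie in $[-1,1]$. For each $\alpha\in(0,1)\setminus\{1/2\}$ there are $L,c>0$ such that the following holds. For every $n\ge1$ and every $n$-query algorithm, there is a smooth $U$ whose force satisfies Assumption~\ref{A} and for which, with probability at least $1/3$,
\[
|\text{output}-\varphi_T(Z)|\ \ge\ \begin{cases}c\,n^{-\alpha-1/2}&\text{if }\alpha>1/2,\\ c&\text{if }\alpha<1/2.\end{cases}
\]
\end{theorem}

Thus, for $\alpha>1/2$ and this initial law, reaching accuracy $\eps$ with probability $3/4$ over the whole class takes $\Theta(\eps^{-2/(2\alpha+1)})$ force evaluations.

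\begin{remark}\label{rem:hmc}
Let $\alpha>1/2$, $\F=-\nabla U$, and suppose $e^{-U}$ is integrable. By Fatou's lemma, the image of Lebesgue measure under $\varphi_t$ is at most Lebesgue measure. Since $\varphi_t$ conserves energy, the image of $\mu$ is at most $\mu$, and hence equals $\mu$.

Run exact HMC, and unadjusted HMC based on \eqref{vp}, with the same velocities and the same initial position. Suppose this position has a density. Then after any fixed number of transitions the chains differ by $O(h^{\alpha+1/2})$ in probability. To see this, condition the velocities to be bounded, and the initial position to lie in a bounded set where its density is bounded. Each transition then starts from bounded densities on a fixed ball, uniformly in $h$, and \eqref{eq:vp} applies inductively. We make no claim about the invariant measure of the unadjusted chain.
\end{remark}

\subsection{Lemmas used in the proofs}

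For $\lambda\in\{2,4,8,\dots\}$, let $\B_\lambda$ be the set of continuous $g:\R\times\R^d\to\R^d$ such that $|g|\le1$ and each $g(t,\cdot)$ has Fourier support in $\{\lambda/2\le|\xi|\le2\lambda\}$. This class is closed under $g\mapsto g(t,x+x_0+tu_0)$. By Bernstein's inequality it is also closed under $g\mapsto(2\lambda)^{-|\beta|}\partial_x^\beta g$. The pieces $\F_\lambda=\F^\lambda-\F^{\lambda/2}$ of the force belong to $C\lambda^{-\alpha}\B_\lambda$.

For an interval $J$ with left endpoint $a$, curves $q$ and $e$, and $c\ge1$, define
\begin{gather*}
S_J(g,q)=\sup_{[s,s']\subset J}\Big|\int_s^{s'}g(t,q_t)\,dt\Big|,\qquad
S^{(c)}_J(g,q)=\sum_{\beta\in\mathbb N_0^d}\frac{(c/\lambda)^{|\beta|}}{\beta!}S_J(\partial_x^\beta g,q),\\
\|e\|_J=|e_a|+\int_J|\dot e_t|\,dt .
\end{gather*}
The supremum is over intervals on which $q$ is defined. For $g\in\B_\lambda$, the quantity $S^{(c)}_J(g,q)$ is a combination, with total weight $e^{2cd}$, of quantities $S_J(g',q)$ with $g'\in\B_\lambda$. So an $L^2$ bound for $S_J$ that is uniform over $\B_\lambda$ implies one for $S_J^{(c)}$. We use this without further comment. We also write
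\[
\Phi_t(x,u)=(x+tu,u),\qquad |(x,u)|_\ell=|x|+\ell|u| .
\]

\begin{lemma}[Small perturbations of a curve]\label{lem:taylor}
Let $g$ be a multiple of an element of $\B_\lambda$, and let $e$ be Lipschitz with $\|e\|_J\le c/\lambda$. Then $S_J(g,q+e)\le S_J^{(c)}(g,q)$, and for $[s,s']\subset J$,
\[
\Big|\int_s^{s'}\big(g(t,q_t+e_t)-g(t,q_t)\big)dt\Big|\le\lambda\|e\|_J\,S^{(c)}_J(g,q).
\]
\end{lemma}

Let $\tau\le1/6$ and let $\Omega\subset\R^{2d}$ be a Borel set. Consider a measurable family of $C^1$ curves $q^z:[0,\sigma_z]\to\R^d$, indexed by $z=(q_0^z,\dot q_0^z)\in\Omega$, with \emph{lifetimes} $\sigma_z\le\tau$. Call the family \emph{inertial} if the difference $y$ of any two curves satisfies
\begin{equation}\label{H}
|\dot y_t-\dot y_a|\le|y_a|+(t-a)|\dot y_a|\qquad\text{for all $a\le t$ at which both are defined.}
\end{equation}

\begin{lemma}[Averaging along an inertial family]\label{lem:avg}
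For an inertial family with $|q^z|,|\dot q^z|\le R$, any $g\in\B_\lambda$, and $\eps\in(0,1)$,
\[
\int_\Omega S^{(c)}_{[0,\tau]}(g,q^z)^2\,dz\le C(d,R,c,\eps)\,\tau^2(1+\lambda\tau)^{\eps-1}.
\]
\end{lemma}

In the next three lemmas, Assumption~\ref{A} holds with $\alpha>1/2$, we put $\kappa=(2\alpha-1)/3$, and $q^z_t$ is the position component of $\varphi^\Lambda_t(z)$. Constants may depend on $d,\alpha,L$ and on the parameters fixed in each statement. They do not depend on $\Lambda$.

\begin{lemma}[Relative motion]\label{lem:rel}
Fix $R$. There are $C$ and $\tau_0\in(0,1/6]$ such that, for all $\Lambda$ and $\tau\le\tau_0$, there is a Borel set $\mathcal N_\tau$ with $|\mathcal N_\tau|\le C\tau^{1+\kappa}$ and the following property. For $z,z'\in B_R\setminus\mathcal N_\tau$ and $y=q^z-q^{z'}$,
\begin{equation}\label{eq:rel}
|\dot y_t-\dot y_a|\le\tau^\kappa\big(|y_a|+(t-a)|\dot y_a|\big),\qquad0\le a\le t\le\tau .
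\end{equation}
\end{lemma}

\begin{lemma}[Stability in probability]\label{lem:prob}
Fix $T,R,D,\eps>0$. There are $C,h_0>0$ such that the following holds for $h\le h_0$. Let $Z,Z_0,\dots,Z_{T/h}$ be any random points of $B_R$, each with density at most $D$. Put
\[
\ell_i=(\ell_i^x,\ell_i^v)=Z_{i+1}-\varphi_h^\Lambda(Z_i),\qquad
\D=\sum_i|\ell_i^x|+\max_k\Big|\sum_{i<k}\ell_i^v\Big| .
\]
Then $\max_k|Z_k-\varphi^\Lambda_{t_k}(Z)|\le C(|Z_0-Z|+\D)$ with probability at least $1-\eps$.
\end{lemma}

\begin{lemma}[Maximal estimate]\label{lem:max}
Let $d\ge2$, and fix $R$, $\tau\le\tau_0$ and $v_*,\eps>0$. Let $\Omega$ be the set of $z\in B_R\setminus\mathcal N_\tau$ with $|\dot q^z|\ge v_*$ on $[0,\tau]$. For a time-independent $g\in\B_\lambda$ and $W\in\mathbb N$, put
\[
M_W(g,q)=\sup\big\{S_{[0,\tau]}(g,q+y):\ \|y\|_\infty,\|\dot y\|_\infty\le W/\lambda\big\}.
\]
Then $\int_\Omega M_W(g,q^z)\,dz\le CW\lambda^{\eps-1/\nu_d}$, with $C$ independent of $g$, $\lambda$ and $W$.
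\end{lemma}

The lower bounds use the following potentials. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$, and $\psi\in C_c^\infty(-3,3)$ with $\psi'=1$ on $[-2,2]$. A \emph{screen} at $a$, with mesh $\delta$, with $N\le1/\delta$ layers and with density $p$, is
\[
U(x)=\delta^{1+\alpha}\sum_{i=0}^{N-1}\sum_{j\in\mathbb Z}\mathsf s_{ij}\,\chi\Big(\frac{x_1-a}\delta-i\Big)\psi\Big(\frac{x_2}\delta-j\Big).
\]
The $\mathsf s_{ij}$ are independent. Each equals $1$ or $-1$ with probability $p/2$ apiece, and $0$ otherwise. We have $|\nabla U|\le C\delta^\alpha$ and $|\nabla^2U|\le C\delta^{\alpha-1}$. Hence any sum of screens in disjoint slabs satisfies Assumption~\ref{A} with a fixed $L$. We call $x_2$ the \emph{height} of a trajectory and $m=v_2/v_1$ its \emph{slope}.

\begin{lemma}[Crossing a screen]\label{lem:screen}
Let $\delta$ be small and put $w=\delta^{1+\alpha}\sqrt N$. Suppose a trajectory reaches $x_1=a$ with $v_1>0$ and with given height $y_0$, slope $|m_0|\le1/2$ and planar speed $(v_1^2+v_2^2)^{1/2}\in[3,5]$. On an event $G$ with $P(G^c)\le Cw^2$, it crosses the screen with $|m|\le1$ and $v_1\ge2$. Its exit slope $m_N$ satisfies
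\[
E\big[1_G\max|m-m_0|^2\big]\le Cw^2,\qquad E\big[1_G|m_N-m_0-B|^2\big]\le CN^2w^4,
\]
where $B=\delta^{1+\alpha}\sum_{i,j}k_{ij}\mathsf s_{ij}$ with deterministic $k_{ij}$. Moreover, $k_{ij}=0$ if $|y_0/\delta+im_0-j|\ge4$, and for each $i$ there is a $j$ with $|k_{ij}|\ge1/25$.
\end{lemma}

We also use the Littlewood-Offord inequality of Erd\H os \cite{Er}. It states that a sum of $k$ independent symmetric signs, with coefficients of modulus at least $b$, lies in a given interval of length $b$ with probability at most $C(k+1)^{-1/2}$. Condition on which $\mathsf s_{ij}$ vanish. If at least $N'$ of the coefficients $b_{ij}$ have modulus at least $b$, we obtain
\begin{equation}\label{LO}
P\Big(\sum b_{ij}\mathsf s_{ij}\in J\Big)\le\frac{C|J|}{b\sqrt{pN'}}\qquad\text{for every interval $J$ with }|J|\ge b .
\end{equation}

\subsection{Proofs of the Accuracy Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:vp}]
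The iterates of \eqref{vp} stay in a ball independent of $h$. Each has density at most $D$, since the steps preserve volume. Let $\Lambda\ge h^{-2}$, so that $\|\F-\F^\Lambda\|_\infty\le Ch^{2\alpha}$. During a step, both the numerical path and the $\varphi^\Lambda$-trajectory from $Z_i$ stay within $Ch^2$ of $Q_i+sV_i$. Therefore the defects of Lemma~\ref{lem:prob} satisfy $|\ell_i^x|\le Ch^{2+\alpha}$ and $|\ell_i^v-Y_i|\le Ch^{1+2\alpha}$, where
\[
Y_i=\frac h2\Big(\F(Q_i+\U_ihV_i)+\F(Q_i+(1-\U_i)hV_i)\Big)-\int_0^h\F(Q_i+sV_i)\,ds .
\]
The $Y_i$ are martingale differences with $|Y_i|\le Ch^{1+\alpha}$. By Doob's inequality and $\alpha>1/2$,
\[
E\D\le C\big(h^{1+\alpha}+h^{2\alpha}+h^{\alpha+1/2}\big)\le Ch^{\alpha+1/2}.
\]
Lemma~\ref{lem:prob} and Markov's inequality now give \eqref{eq:vp} with $\varphi^\Lambda$ in place of $\varphi$, uniformly in $\Lambda\ge h^{-2}$. For $h>h_0$ the bound is trivial.

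Take $Z_0=Z$ uniform on $B_R$. Any two flows with $\Lambda,\Lambda'\ge h^{-2}$ are then close to the same numerical solution. So they are within $Ch$ of each other on $[0,T]$, with probability at least $1-2\eps$. Hence $\varphi^\Lambda(Z)$ is Cauchy in probability in $C([0,T])$. The limit solves \eqref{exact} because $\F^\Lambda\to\F$ uniformly. Letting $\Lambda\to\infty$ gives \eqref{eq:vp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Note that $\nu_d\ge2$, so $\alpha>1/2$. For a Lipschitz curve $y$ put $\eta(y)=\max(\|y\|_\infty,\|\dot y\|_\infty)$, and define
\[
b_\lambda^T(q)=\sup_{y\ne0}\ \sup_{t\le T}\ \frac1{\eta(y)}\Big|\int_0^t\big(\F_\lambda(q_s+y_s)-\F_\lambda(q_s)\big)ds\Big| .
\]
We claim that $\sum_\lambda b^T_\lambda(q)<\infty$ for almost every trajectory of the flow $\varphi$ of Theorem~\ref{thm:vp}.

First consider a duration $\tau\le\tau_0$, and write $\F_\lambda=C\lambda^{-\alpha}g$ with $g\in\B_\lambda$. If $\lambda\eta(y)\le1$, we use Lemma~\ref{lem:taylor}. If $W/2<\lambda\eta(y)\le W$ with $W\in\{2,4,\dots\}$, we bound both integrals using $M_W$. This gives
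\[
b^\tau_\lambda(q)\le C\lambda^{1-\alpha}\Big(S^{(2)}_{[0,\tau]}(g,q)+\sum_WW^{-1}M_W(g,q)\Big).
\]
Since $M_W\le1$, the terms with $W>\lambda$ sum to at most $1/\lambda$. On the set $\Omega$ of Lemma~\ref{lem:max}, Lemmas~\ref{lem:avg} and~\ref{lem:max} therefore yield
\begin{equation}\label{eq:b}
\int_\Omega b_\lambda^\tau(q^z)\,dz\le C\lambda^{1-\alpha-1/\nu_d+\eps}\log\lambda .
\end{equation}
For small $\eps$, the right side is summable over dyadic $\lambda$.

Now let $Z$ be uniform on a ball, let $q^\Lambda$ be its trajectory under $\varphi^\Lambda$, and let $T/\tau\in\mathbb N$. Choose $R$ so that these trajectories stay in $B_R$ in phase space. The probability that $\varphi_{j\tau}^\Lambda(Z)\in\mathcal N_\tau$ for some $j<T/\tau$ is at most $C\tau^\kappa$. If the speed drops below $v_*\le1$, it is at most $Cv_*$ at some time in $v_*\mathbb Z\cap[0,T]$. By volume preservation this has probability at most $Cv_*^{d-1}$. Both probabilities can be made small, uniformly in $\Lambda$. Outside these events, \eqref{eq:b} applies on each of the $T/\tau$ subintervals. Hence $\sum_\lambda b^T_\lambda(q^\Lambda)$ is bounded in probability, uniformly in $\Lambda$. This functional is lower semicontinuous under uniform convergence of paths, so the claim follows.

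Fix a trajectory $q$ for which the sum is finite for every integer $T$. Given $T$, choose $\Lambda_0$ with $\sum_{\lambda>\Lambda_0}b^T_\lambda(q)\le1/2$. Let $y=\tilde q-q$, and let $\eta_t$ be $\eta$ of the restriction of $y$ to $[0,t]$. Then
\[
\dot y_t=\mathsf r_t+\int_0^t\big(\F(q_s+y_s)-\F(q_s)\big)ds .
\]
Split $\F=\F^{\Lambda_0}+\sum_{\lambda>\Lambda_0}\F_\lambda$. The first term is Lipschitz. For the others, apply the definition of $b_\lambda^T$ to $y$ frozen after time $t$. We get
\[
|\dot y_t|\le\|\mathsf r\|_\infty+C\int_0^t\eta_s\,ds+\tfrac12\eta_t\quad\text{a.e.},\qquad|y_t|\le|y_0|+\int_0^t\eta_s\,ds .
\]
Thus $\eta_t\le2(|y_0|+\|\mathsf r\|_\infty)+C\int_0^t\eta_s\,ds$, and Gr\"onwall's inequality gives \eqref{eq:stab}. Uniqueness is the case $\tilde q_0=x$, $\mathsf r=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Put $G_i=\U_i^{\alpha-1}(1+|Z_i|)\ge1$. Assumption~\ref{A} gives $|\Delta_i|\le Ch^\alpha G_i$ and $|Z_{i+1}-Z_i|\le ChG_i$. The variable $\U_i$ is independent of $Z_i$, and $E\,\U_i^{2\alpha-2}=1/\alpha$. So the $L^2$ norm of $1+|Z_i|$ grows by a factor of at most $1+Ch$ per step, and $EG_i^2\le C$.

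Define a Lipschitz curve by
\[
\tilde q_{t_i+s}=p_i(s)+\tfrac{sh}6\Delta_i,\qquad0\le s\le h .
\]
Then $\tilde q_{t_i}=Q_i$ and $|\F(\tilde q_{t_i+s})-\F(p_i(s))|\le Ch^{2\alpha}G_i$. Because $\U_i$ has density $2u$, the variables
\[
Y_i=V_{i+1}-V_i-\int_0^h\F(p_i(s))\,ds
\]
are martingale differences, and $|Y_i|\le Ch^{1+\alpha}G_i$. Since $\dot{\tilde q}_{t_k+s}=V_k+s\F(Q_k)+\frac h6\Delta_k$, the residual of $\tilde q$ satisfies
\[
\|\mathsf r\|_\infty\le\max_k\Big|\sum_{i<k}Y_i\Big|+Ch^{1+2\alpha}\sum_iG_i+Ch^{1+\alpha}\max_iG_i .
\]
By Doob's inequality and $E\max_iG_i^2\le C/h$, each term has $L^2$ norm at most $Ch^{\alpha+1/2}$. Finally, each $V_k$ differs from a one-sided derivative of $\tilde q$ at $t_k$ by at most $Ch^{1+\alpha}\max_iG_i$. The result follows from \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Fubini's theorem it suffices to use a random potential. A query depends on at most seven of the $\mathsf s_{ij}$, and we reveal these to the algorithm. All screens will lie in $0\le x_1\le1$, so a trajectory with $v_1\ge2$ has left them by time $T$. On the set $\{v_1\ge2,\ |v_2|\le v_1\}$, the slope is a $1$-Lipschitz function of the velocity.

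\emph{The case $\alpha>1/2$.} Use one screen at $0$, with $p=1$, $N=\max(14n,N_0)$ and $\delta=1/N$. Then $w=N^{-\alpha-1/2}$. For $c>0$, Lemma~\ref{lem:screen} shows that $G$ holds and $|m_N-m_0-B|\le cw$, except with probability $Cw^2+Cc^{-2}N^{1-2\alpha}$. On this event, an error below $cw$ forces $B$ into an interval of length $4cw$ determined by $Z$ and the output.

Condition on $Z$, on the algorithm's random choices, and on the revealed signs. The other signs remain independent and symmetric, and at least $N/2$ of them have $|k_{ij}|\ge1/25$. By \eqref{LO}, $B$ lies in the interval with probability at most $Cc$, once $N_0$ is large. Choose $c$ small and then $N_0$ large. The error is then at least $cN^{-\alpha-1/2}$ with probability at least $1/2$.

\emph{The case $\alpha<1/2$.} Put $\gamma=(1-2\alpha)/4$. Fix a small $\delta_0$ and define $\delta_k$ by $\delta_{k-1}=\delta_k^{1-\gamma/2}$. For $k\ge1$, place an independent screen at $a_k=2^{-k}$, with mesh $\delta_k$, with $N_k=\lceil\delta_k^{-\alpha-1/2}\rceil$ layers and with density $1/k$. Then
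\[
N_k\delta_k\le2\delta_k^{2\gamma}\le2^{-k-1},\qquad w_k\asymp\delta_k^{1-\gamma},\qquad N_kw_k^2\asymp\delta_k .
\]
Let $U^K$ be the sum of the first $K$ screens. We compare the trajectories from $Z$ for $U^K$ and $U^{K-1}$. They meet the screens in the order $K,K-1,\dots,1$.

Call a crossing of screen $k$ \emph{regular} if $G$ holds, the slope changes by at most $\delta_k^{1-3\gamma/2}$ throughout, and the total change is within $\delta_{k-1}$ of $B$. By Lemma~\ref{lem:screen}, a crossing fails to be regular with probability at most $C\delta_k^\gamma$. After a regular crossing with entry data $(y_0,m_0)$, the height at $a_{k-1}$ is
\begin{equation}\label{height}
y_0+2^{-k}m_0+(2^{-k}-N_k\delta_k)B+O(\delta_{k-1}).
\end{equation}

Suppose both trajectories reach screen $k<K$ by regular crossings, with heights at least $10\delta_k$ apart. Their slopes are at most $1/2$ in modulus and differ by at most $2\sum_{j>k}\delta_j^{1-3\gamma/2}\le\delta_k^{1-3\gamma/2}$. Their straight continuations therefore stay $9\delta_k$ apart across the screen. So their sums $B$ and $B'$ involve disjoint sets of signs. For $k=K$ the same holds with $B'=0$.

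In both cases $B-B'$ has at least $N_k$ coefficients of modulus at least $\delta_k^{1+\alpha}/25$. Its signs are independent of the entry data. By \eqref{LO}, it lies in a given interval of length $C2^k\delta_{k-1}$ with probability at most $C2^k\sqrt k\,\delta_k^{\gamma/2}$. Outside an event of this probability, both crossings are regular, and by \eqref{height} the heights at $a_{k-1}$ are at least $10\delta_{k-1}$ apart. For $k=1$, the same argument shows that the final slopes differ by at least $\delta_0$.

For small $\delta_0$ the failure probabilities sum to less than $1/10$. Hence, for every $K$,
\begin{equation}\label{split}
P\big(\text{the time-$T$ states for $U^K$ and $U^{K-1}$ differ by at least }\delta_0\big)\ge9/10 .
\end{equation}
The queries made on $U^{K-1}$ are independent of screen $K$. So the algorithm gives the same output on both potentials with probability at least $1-7n/K$. Take $K=70n$. For one of the two potentials, the error is then at least $\delta_0/2$ with probability at least $2/5$.
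\end{proof}

\begin{remark}
Theorem~\ref{thm:stab} fails for $\alpha<1/2$, so its threshold is sharp for $d=2$. Indeed, let $U^\infty$ be the sum of all the screens. If its solution from $Z$ is unique, then the trajectories for $U^K$ converge to it, by the Arzel\`a-Ascoli theorem. But with probability at least $9/10$, the event in \eqref{split} occurs for infinitely many $K$. By Fubini's theorem, some realization of $U^\infty$ has several solutions from every point of a set of positive measure.
\end{remark}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
For a scalar Lipschitz function $f$, write $f_t=f_s+\int_s^t\dot f$ and use Fubini's theorem. This gives $|\int_s^{s'}g(t,q_t)f_t\,dt|\le S_J(g,q)\|f\|_J$. The norm $\|\cdot\|_J$ is submultiplicative, so $\|e^\beta\|_J\le\|e\|_J^{|\beta|}$. Apply these two facts to each term of the Taylor series $g(t,q+e)=\sum_\beta\partial_x^\beta g(t,q)e^\beta/\beta!$, which converges uniformly by Bernstein's inequality. For the second bound, omit $\beta=0$ and use $\|e\|_J^{|\beta|}\le\lambda\|e\|_J(c/\lambda)^{|\beta|}$.
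\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
It suffices to bound $S_{[0,\tau]}$, and the case $\lambda\tau\le1$ is trivial. Round the lifetimes down to a dyadic grid. By monotone convergence, we may thus assume that they take finitely many values.

Let $K=2^m$ be a constant to be chosen. Put $r=K/\lambda$ and $D_\ell=\{\zeta\in\R^{2d}:|\zeta|_\ell\le r\}$. For a curve $q$ and $\zeta=(x,u)$, write
\[
\z_a(q)=(q_a,\dot q_a),\qquad q^{a,\zeta}_t=q_t+x+(t-a)u .
\]
For $I=[a,a+\ell]\subset[0,\tau]$, call a set $\Gamma$ of curves of the family \emph{$I$-separated} if all are defined at time $a$ and the points $\z_a(q)$ are at least $r$ apart in $|\cdot|_\ell$. Such sets are finite. From any set of curves defined at time $a$, we can select greedily in order of decreasing lifetime. The result is an $I$-separated subset such that each curve $q$ of the set has a \emph{representative} $\bar q$ in it, which lives at least as long and satisfies $|\z_a(q)-\z_a(\bar q)|_\ell<r$.

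Define
\[
N(\ell)=\sup\ \sum_{q\in\Gamma}\int_{D_\ell}S_I(g,q^{a,\zeta})^2\,d\zeta ,
\]
where the supremum is over intervals $I$ of length $\ell$, $I$-separated sets $\Gamma$, and $g\in\B_\lambda$. The bound $N(\ell)$ also holds with $D_\ell$ replaced by any translate, because the translation can be absorbed into $g$.

If $1/\lambda\le\ell\le K/\lambda$, then $\#\Gamma\le Cr^{-d}$, $|D_\ell|\le Cr^d$ and $S_I\le\ell$, with $C=C(d,R,K)$. Thus
\begin{equation}\label{base}
N(\ell)\le C(d,R,K)\lambda^{-2}\qquad\text{for }1/\lambda\le\ell\le K/\lambda .
\end{equation}
In Steps 1 and 2 we prove, with $C_0$ depending only on $d$, that
\begin{equation}\label{rec}
N(\ell)\le C_0m^2K\,N(\ell/K).
\end{equation}
Split $I$ into consecutive intervals $I_1,\dots,I_K$ of length $\ell'=\ell/K$.

\emph{Step 1: orthogonality.} Let $\omega_0$ be a real Schwartz function on $\R^{2d}$ with Fourier support in $B_1$ and with $\omega_0\ge1$ on $B_1$. Put $\omega(x,u)=\omega_0(x/r,\ell u/r)$. Fix $q$, and let $f_k(\zeta)$ be the integral of $g(t,q_t^{a,\zeta})$ over the part of $I_k$ where $q$ is defined. The Fourier transform of $\omega f_k$ is supported on points of the form
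\[
(\xi+\xi',\ (t-a)\xi+\xi''),\qquad t\in I_k,\quad\tfrac\lambda2\le|\xi|\le2\lambda,\quad|\xi'|\le\tfrac\lambda K,\quad|\xi''|\le\tfrac{\lambda\ell}K .
\]
If two such points coincide, their times satisfy $|t_1-t_2|\lambda/2\le4\lambda\ell/K$. Hence $\omega f_k$ and $\omega f_l$ are orthogonal in $L^2$ when $|k-l|\ge10$.

Any subinterval of $I$ is a union of at most $2m$ dyadic runs $A$ of the $I_k$, and of two pieces that each lie inside a single $I_k$. Therefore
\[
S_I^2\le(2m+2)\Big(\sum_A\Big|\sum_{k\in A}f_k\Big|^2+2\sum_kS_{I_k}^2\Big).
\]
Each $k$ belongs to $m+1$ dyadic runs, and $|f_k|\le S_{I_k}$. By orthogonality,
\begin{equation}\label{orth}
\int_{D_\ell}S_I(g,q^{a,\zeta})^2d\zeta\le Cm^2\sum_k\int\omega(\zeta)^2S_{I_k}(g,q^{a,\zeta})^2d\zeta .
\end{equation}
The function $\omega^2$ is bounded by a combination of indicators of translates of $D_\ell$, with total weight $C(d)$. So \eqref{rec} follows once we show, for all $k$ and $g\in\B_\lambda$, that
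\begin{equation}\label{regroup}
\sum_{q\in\Gamma}\int_{D_\ell}S_{I_k}(g,q^{a,\zeta})^2d\zeta\le C(d)\,N(\ell').
\end{equation}

\emph{Step 2: regrouping.} Let $I_k=[b,b+\ell']$ and discard the curves that are not defined at time $b$. Select an $I_k$-separated set $\Gamma'\subset\Gamma$ of representatives. On the part of $I_k$ where $q$ is defined, \eqref{H} gives
\[
q^{a,\zeta}=\bar q^{\,b,\zeta'}+e,\qquad\zeta'=\z_b(q)-\z_b(\bar q)+\Phi_{b-a}\zeta,\qquad\|e\|_{I_k}\le r\ell'\le1/\lambda .
\]
By Lemma~\ref{lem:taylor}, $S_{I_k}(g,q^{a,\zeta})\le S^{(1)}_{I_k}(g,\bar q^{\,b,\zeta'})$. For each $q$, the map $\zeta\mapsto\zeta'$ preserves volume and sends $D_\ell$ into $3D_{\ell'}$.

For a fixed $\bar q$, these images have bounded overlap. Indeed, if the images for $q_1$ and $q_2$ meet, then $|\z_b(q_1)-\z_b(q_2)|_\ell\le4r$. By \eqref{H}, the number $\Delta=|\z_a(q_1)-\z_a(q_2)|_\ell$ satisfies $\Delta\le8r+3\ell\Delta$. Since $\ell\le1/6$, we get $\Delta\le16r$. As $\Gamma$ is $I$-separated, at most $C(d)$ images contain any one point. The left side of \eqref{regroup} is therefore at most
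\[
C(d)\sum_{\bar q\in\Gamma'}\int_{3D_{\ell'}}S^{(1)}_{I_k}(g,\bar q^{\,b,\zeta'})^2d\zeta'\le C(d)\,N(\ell') .
\]

\emph{Step 3: conclusion.} Choose $K$ so that $C_0m^2\le K^\eps$. Iterating \eqref{rec} down to \eqref{base} gives $N(\tau)\le C(\lambda\tau)^{1+\eps}\lambda^{-2}$. Select a $[0,\tau]$-separated set of representatives for the whole family. By \eqref{H}, $q^z=\bar q^{\,0,\zeta}+e$ with $\zeta=z-\z_0(\bar q)\in D_\tau$ and $\|e\|_{[0,\sigma_z]}\le K/\lambda$. Lemma~\ref{lem:taylor} with $c=K$ now gives $\int_\Omega S_{[0,\tau]}(g,q^z)^2dz\le CN(\tau)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
For $z\in B_R$ define
\[
A_t(z)=\sum_{2\le\lambda\le\Lambda}\lambda\,S^{(1)}_{[0,t]}(\F_\lambda,q^z),\qquad\sigma_z=\max\{t\le\tau:A_t(z)\le\tau^\kappa/8\}.
\]
The function $A_t(z)$ is continuous and nondecreasing in $t$, and $A_0=0$. Put $\mathcal N_\tau=\{z:\sigma_z<\tau\}$.

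Let $y=q^z-q^{z'}$ and $a\le t\le\min(\sigma_z,\sigma_{z'})$. For each $\lambda$,
\[
\Big|\int_a^t\big(\F_\lambda(q_s^z)-\F_\lambda(q_s^{z'})\big)ds\Big|\le\lambda\|y\|_{[a,t]}\Big(S^{(1)}_{[0,t]}(\F_\lambda,q^z)+S^{(1)}_{[0,t]}(\F_\lambda,q^{z'})\Big).
\]
When $\lambda\|y\|_{[a,t]}\le1$ this is Lemma~\ref{lem:taylor}. Otherwise it is the triangle inequality. The remaining piece $\F^1$ of the force is $C$-Lipschitz. For small $\tau_0$ we conclude that
\[
|\dot y_t-\dot y_a|\le\big(C\tau+A_t(z)+A_t(z')\big)\|y\|_{[a,t]}\le\tfrac12\tau^\kappa\|y\|_{[a,t]} .
\]
Insert $\|y\|_{[a,t]}\le|y_a|+(t-a)|\dot y_a|+\tau\sup_{a\le s\le t}|\dot y_s-\dot y_a|$ and absorb the last term. This proves \eqref{eq:rel} up to time $\min(\sigma_z,\sigma_{z'})$, and hence on $[0,\tau]$ outside $\mathcal N_\tau$.

It also shows that the curves $q^z$, for $z\in B_R$ and stopped at $\sigma_z$, form an inertial family. Lemma~\ref{lem:avg} with $\eps<2\alpha-1$ gives
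\[
\|A_{\sigma_z}(z)\|_{L^2(B_R)}\le C\sum_\lambda\lambda^{1-\alpha}\tau(1+\lambda\tau)^{(\eps-1)/2}\le C\tau^\alpha .
\]
On $\mathcal N_\tau$ we have $A_{\sigma_z}(z)=\tau^\kappa/8$. By Chebyshev's inequality, $|\mathcal N_\tau|\le C\tau^{2\alpha-2\kappa}=C\tau^{1+\kappa}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Write $\varphi=\varphi^\Lambda$. Apply Lemma~\ref{lem:rel} on a ball that contains $\varphi_t(B_R)$ for all $t\le T$. For $z,z'\notin\mathcal N_\tau$ in that ball,
\begin{equation}\label{lin}
\varphi_\tau(z)-\varphi_\tau(z')=\Phi_\tau(z-z')+(e^x,e^v),\qquad\max\big(|e^x|/\tau,\ |e^v|\big)\le\tau^\kappa|z-z'|_\tau .
\end{equation}
A \emph{block of level $j$} is an index interval $[i,i+2^j]\subset[0,T/h]$ such that $2^j$ divides $i$ and $\tau_j:=2^jh\le h_0$. For each block, we require that $Z_i$, $\varphi_{t_i}(Z)$ and, if $i>0$, $\varphi_{\tau_j}(Z_{i-2^j})$ lie outside $\mathcal N_{\tau_j}$. These points have densities at most $D$. So the requirement fails for some block with probability at most
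\[
C\sum_j\tau_j^{-1}\tau_j^{1+\kappa}\le Ch_0^\kappa .
\]
Choose $h_0\le\tau_0$ so that this is at most $\eps$, and work on the complementary event.

For an index interval $b=[i,i']$ of duration $\tau$, put
\[
R_b=Z_{i'}-\varphi_\tau(Z_i),\qquad M_b=\sum_{i\le k<i'}\Phi_{t_{i'}-t_{k+1}}\ell_k .
\]
Summation by parts gives $|M_b^v|\le2\D$ and $|M_b^x|\le\sum_{i\le k<i'}|\ell_k^x|+2\tau\D$.

Blocks of level $0$ have $R_b=M_b$, and we put $\rho_b=0$ for them. Let $b$ have level $j+1$, with first half $b'$ and second half $b''$, and put $\rho_b=\tau_j^\kappa|R_{b'}|_{\tau_j}$. By \eqref{lin},
\[
R_b=R_{b''}+\Phi_{\tau_j}R_{b'}+e_b,\qquad|e_b^v|\le\rho_b,\quad|e_b^x|\le\tau_j\rho_b .
\]
The $M_b$ satisfy the same recursion without $e_b$. Hence, for a block $b$ of level $j$,
\begin{equation}\label{tree}
\max\big(|R_b^x-M_b^x|/\tau_j,\ |R_b^v-M_b^v|\big)\le\sum_{b_1\subseteq b}\rho_{b_1}.
\end{equation}
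Let $\Sigma_j$ be the sum of $\rho_b$ over all blocks of level at most $j$. The bounds above give $\sum_{b\text{ of level }j}|R_b|_{\tau_j}\le(1+4T)\D+2\tau_j\Sigma_j$. Consequently,
\[
\Sigma_{j+1}\le(1+2\tau_j^{1+\kappa})\Sigma_j+(1+4T)\tau_j^\kappa\D .
\]
Since $\sum_j\tau_j^\kappa\le C$, all the $\Sigma_j$ are at most $C\D$.

Now put $E_k=Z_k-\varphi_{t_k}(Z)-M_{[0,k]}$, and note that $|M_{[0,k]}|\le C\D$. For a block $b=[i,i']$ of duration $\tau$, \eqref{lin} gives
\[
|E_{i'}|\le(1+C\tau^\kappa)|E_i|+|R_b-M_b|+C\tau^\kappa\D .
\]
Any interval $[0,k]$ is a concatenation of at most $2T/h_0$ blocks of the top level and at most one block of each lower level. Along it, $\sum\tau^\kappa\le C$, and $\sum|R_b-M_b|\le C\D$ by \eqref{tree}. Thus $|E_k|\le C(|Z_0-Z|+\D)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Put $\eta=W/\lambda$. For $J\subset[0,\tau]$ define
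\[
m_J^{(c)}(q)=|J|^{-1}\sup\{S_J(g,q+e):\|e\|_J\le c/\lambda\}\in[0,1].
\]
The trajectories from $\Omega$ satisfy \eqref{H}. Restrict them to $J$ and index them by their state at its left endpoint. This change of variables preserves volume. Lemmas~\ref{lem:taylor} and~\ref{lem:avg}, applied to translates of $g$, give for every $\eps'\in(0,1)$
\begin{equation}\label{L2m}
\sup_{x\in\R^d}\int_\Omega m_J^{(c)}(q^z+x)^2dz\le C(\lambda|J|)^{\eps'-1}.
\end{equation}
We prove one bound for each term in the definition of $\nu_d$.

\emph{Part 1: the bound $CW\lambda^{\eps-1/d}$.} Since $M_W\le1$, we may assume $W\le\lambda^{1/d}$. Then $\eta\le1/W$ and $\eta^2\le1/\lambda$. Partition $[0,\tau]$ into $W$ intervals of length $\ell=\tau/W$. Let $y$ be a perturbation in the definition of $M_W$.

Consider an interval $J$ of the partition, with left endpoint $a$. Using the largest coordinate of $\dot q_a$, write $y_a=s\dot q_a+x$, where $x$ lies in a coordinate hyperplane and $|s|,|x|\le C\eta$. Round $x$ to a point $x'\in\lambda^{-1}\mathbb Z^d$ of the same hyperplane. Then $x'$ lies in a fixed set $X$ with at most $CW^{d-1}$ points. For $t\in J$ with $t+s\in[0,\tau]$,
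\[
q_t+y_t=q_{t+s}+x'+e_t,\qquad e_t=(y_t-y_a)+(x-x')-(q_{t+s}-q_t-s\dot q_a).
\]
The acceleration is bounded, so $|e_t|\le C/\lambda+C\eta(\eta+\ell)\le C/\lambda$ and $\ell|\dot e_t|\le C\ell\eta\le C/\lambda$.

Since $g$ does not depend on time, we can shift the variable of integration by $s$. As $|s|\le C\ell$, each interval of the partition meets at most $C$ of the shifted intervals. The times with $t+s\notin[0,\tau]$ have total measure at most $C\eta$. Therefore, for a suitable constant $c$,
\[
M_W(g,q)\le C\eta+C\sum_J\ell\Big(\sum_{x'\in X}m_J^{(c)}(q+x')^2\Big)^{1/2}.
\]
By \eqref{L2m}, the integral over $\Omega$ is at most $C\eta+CW^{d/2}\lambda^{\eps-1/2}$. Since $W^{d/2-1}\le\lambda^{1/2-1/d}$, this is at most $CW\lambda^{\eps-1/d}$.

\emph{Part 2: the bound $CW\lambda^{-1/(k+8)}$, where $k=\lfloor\log_2d\rfloor+1$.} Put $P=\lfloor(\tau\lambda)^{1/(k+8)}\rfloor$. We may assume that $P$ is large and that $W\le P$. Set
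\[
\theta=W/P,\qquad\ell_j=\tau P^{j-k-1},\qquad p_j=\theta^3P^{-2^j}\qquad(0\le j\le k).
\]
Then $\lambda\ell_0\ge P^7$ and $p_{j+1}=p_j^2/\theta^3$. For $|J|=\ell_j$, define the quantile
\[
\mathsf A_J^{(c)}(q)=\min\Big\{b\ge0:\ \big|\{x\in B_{c\eta}:m_J^{(c)}(q+x)>b\}\big|\le p_j\eta^d\Big\}.
\]
We show by induction on $j$ that, for every $c\ge1$,
\begin{equation}\label{quant}
\int_\Omega\mathsf A^{(c)}_J(q^z)\,dz\le C_{c,j}\,\theta\qquad\text{whenever }|J|=\ell_j .
\end{equation}
For $j=0$, use Chebyshev's inequality in $x$, and \eqref{L2m} with $\eps'=1/7$. This gives $\int_\Omega(\mathsf A_J^{(c)})^2dz\le CP^{-6}/p_0=CP^{-5}\theta^{-3}\le C\theta^2$.

Suppose \eqref{quant} holds for $j$. Split an interval $I$ of length $\ell_{j+1}$ into $J_1,\dots,J_P$, of length $\ell_j$ and with left endpoints $s_1,\dots,s_P$. Put
\[
E_i(z)=\big\{x\in B_{c\eta}:m_{J_i}^{(c)}(q^z+x)>\mathsf A_{J_i}^{(c+20)}(q^z)\big\}.
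\]
The main point is that distant intervals behave independently:
\begin{equation}\label{pair}
\int_\Omega|E_i(z)\cap E_{i'}(z)|\,dz\le Cp_j^2\eta^d\qquad\text{if }i'-i\ge W .
\end{equation}

To prove \eqref{pair}, let $\Delta=s_{i'}-s_i$, so that $\eta/\Delta\le1/(\lambda\ell_j)\le1$. Tile phase space at time $s_i$ by products of cubes, of diameter $\eta$ in position and $\eta/\Delta$ in velocity. The tiles visited by trajectories from $\Omega$ have total volume at most $C$. Fix such a tile and one trajectory $\bar q$ from $\Omega$ in it. For any other such trajectory $q=q^z$, let $y=q-\bar q$. By \eqref{H}, $|y_{s_i}|,|y_{s_{i'}}|\le5\eta$, and $|\dot y|\le4/(\lambda\ell_j)$ on $J_i\cup J_{i'}$. Hence, for $l\in\{i,i'\}$ and all $c',x$,
\[
m^{(c')}_{J_l}(q+x)\le m_{J_l}^{(c'+10)}(\bar q+x+y_{s_l}).
\]
The same holds with $q$ and $\bar q$ exchanged, which gives $\mathsf A^{(c+10)}_{J_l}(\bar q)\le\mathsf A^{(c+20)}_{J_l}(q)$. So $x\in E_l(z)$ implies that $x+y_{s_l}$ belongs to
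\[
\bar E_l=\big\{x'\in B_{(c+10)\eta}:m^{(c+10)}_{J_l}(\bar q+x')>\mathsf A^{(c+10)}_{J_l}(\bar q)\big\}.
\]
This set does not depend on $q$, and its measure is at most $p_j\eta^d$.

By \eqref{H} and $\Delta\le1/6$, the pair $(q_{s_i},\Delta\dot q_{s_i})$ is a Lipschitz function of $(q_{s_i},q_{s_{i'}})$ on our family, with an absolute constant. For fixed $x$, the trajectories with $x\in E_i(z)\cap E_{i'}(z)$ therefore occupy volume at most $Cp_j^2\eta^{2d}\Delta^{-d}$ in the tile. This is a fraction $Cp_j^2$ of the tile. Summing over tiles and integrating over $x\in B_{c\eta}$ proves \eqref{pair}.

Let $E(z)$ be the set of points that lie in at least $3W$ of the sets $E_i(z)$. Each such point lies in at least $W^2$ of the intersections in \eqref{pair}. Thus $\int_\Omega|E(z)|\,dz\le C\theta^{-2}p_j^2\eta^d$. By Markov's inequality, $|E(z)|\le p_{j+1}\eta^d$ outside a set of $z$ of measure $C\theta$. For $x\in B_{c\eta}\setminus E(z)$,
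\[
m_I^{(c)}(q^z+x)\le\frac1P\sum_im^{(c)}_{J_i}(q^z+x)\le3\theta+\frac1P\sum_i\mathsf A_{J_i}^{(c+20)}(q^z).
\]
The right side therefore bounds $\mathsf A_I^{(c)}(q^z)$ outside the exceptional set of $z$. On that set we use $\mathsf A_I^{(c)}\le1$. This proves \eqref{quant} for $j+1$.

Finally, let $J$ have length $\ell_k=\tau/P$ and left endpoint $a$, and let $y$ be a perturbation in the definition of $M_W$. Then $\|y-y_a\|_J\le\eta\ell_k\le1/\lambda$. So
\[
S_J(g,q+y)\le\ell_k\,m_J^{(2)}(q+x)\qquad\text{whenever }|x-y_a|\le1/\lambda .
\]
These $x$ fill a ball inside $B_{2\eta}$ of volume $|B_1|W^{-d}\eta^d$. This exceeds $p_k\eta^d$ for large $P$, because $W\le P$ and $2^k>d$. Hence $S_J(g,q+y)\le\ell_k\mathsf A_J^{(2)}(q)$. Sum over a partition of $[0,\tau]$ and apply \eqref{quant} to obtain $\int_\Omega M_W\,dz\le C\theta$. Since $k+8\le9+\log_2d$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
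Let $\mathsf v$ be the planar speed at entry. Use $x_1$ as the independent variable and write $y=x_2$. Conservation of energy gives $v_1^2=(\mathsf v^2-2U)/(1+m^2)$, which exceeds $4$ while $|m|\le1$. Also
\[
y'=m,\qquad m'=\frac{1+m^2}{\mathsf v^2-2U}\,(m\,\partial_1U-\partial_2U).
\]
Let $(y_i,m_i)$ be the state on entering layer $i$. Stop at the first $i$ with $|m_i|>3/4$, and let $G$ be the event that no stop occurs.

Within a layer before the stop, the slope changes by $O(\delta^{1+\alpha})$ and the height deviates from a straight line by $O(\delta^{2+\alpha})$. Along that straight line $\int(\partial_1U+m_i\partial_2U)\,dx_1=0$, because $U$ vanishes on both faces of the layer. Therefore
\begin{gather*}
m_{i+1}-m_i=\delta^{1+\alpha}\sum_j\mathsf s_{ij}\,k(y_i/\delta-j,m_i)+O(\delta^{2+2\alpha}),\\
k(y,m)=-\frac{(1+m^2)^2}{\mathsf v^2}\int_0^1\chi(s)\psi'(y+ms)\,ds .
\end{gather*}
For $|m|\le1$, the function $k$ is Lipschitz and vanishes for $|y|\ge4$. It has modulus at least $1/25$ for $|y|\le1$. So the coefficients $k_{ij}=k(y_0/\delta+im_0-j,m_0)$ have the stated properties.

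The main terms above are martingale differences of size $O(\delta^{1+\alpha})$, and the remainders sum to $O(w^2)$. Let $m^*$ be the maximum of $|m-m_0|$ up to the stop or the exit. Doob's inequality gives $E(m^*)^2\le Cw^2$, and hence $P(G^c)\le Cw^2$.

Before the stop, $|y_i-y_0-i\delta m_0|\le N\delta m^*$. So $|k(y_i/\delta-j,m_i)-k_{ij}|\le CNm^*$, and for each $i$ at most $16$ of these differences are nonzero. The stopped martingale
\[
\delta^{1+\alpha}\sum_{i,j}\mathsf s_{ij}\big(k(y_i/\delta-j,m_i)-k_{ij}\big)
\]
thus has second moment at most $Cw^2N^2E(m^*)^2\le CN^2w^4$. On $G$ it equals $m_N-m_0-B+O(w^2)$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Am} L.~Ambrosio, Transport equation and Cauchy problem for $BV$ vector fields, \emph{Invent. Math.} 158 (2004).
\bibitem{BCS} S.~Blanes, F.~Casas and J.~M. Sanz-Serna, Numerical integrators for the hybrid Monte Carlo method, \emph{SIAM J. Sci. Comput.} 36 (2014).
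\bibitem{BK} N.~Bou-Rabee and T.~S. Kleppe, Randomized Runge-Kutta-Nystr\"om methods for unadjusted Hamiltonian and kinetic Langevin Monte Carlo, arXiv:2310.07399.
\bibitem{BM} N.~Bou-Rabee and M.~Marsden, Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration, arXiv:2211.11003.
\bibitem{Bo} J.~Bourgain, Besicovitch type maximal operators and applications to Fourier analysis, \emph{Geom. Funct. Anal.} 1 (1991).
\bibitem{BCD} E.~Bru\'e, M.~Colombo and C.~De Lellis, Positive solutions of transport equations and classical nonuniqueness of characteristic curves, \emph{Arch. Ration. Mech. Anal.} 240 (2021).
\bibitem{CC} L.~Caravenna and G.~Crippa, A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation, \emph{Comm. Partial Differential Equations} 46 (2021).
\bibitem{CG} R.~Catellier and M.~Gubinelli, Averaging along irregular curves and regularisation of ODEs, \emph{Stochastic Process. Appl.} 126 (2016).
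\bibitem{CJ} N.~Champagnat and P.-E. Jabin, Well-posedness in any dimension for Hamiltonian flows with non $BV$ force terms, \emph{Comm. Partial Differential Equations} 35 (2010); arXiv:0904.1119.
\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang, Sharp dimensional analysis of midpoint methods for Langevin sampling, arXiv:2610.06308.
\bibitem{CHR} M.~Colombo, E.~Hess-Childs and K.~Rowan, Effective Lagrangian regularity and the uniqueness threshold for random H\"older velocity fields, arXiv:2608.05931.
\bibitem{DL} R.~J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).
\bibitem{Er} P.~Erd\H os, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945).
\bibitem{GLPS} F.~Golse, P.-L. Lions, B.~Perthame and R.~Sentis, Regularity of the moments of the solution of a transport equation, \emph{J. Funct. Anal.} 76 (1988).
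\bibitem{Gu} M.~Gubinelli, Controlling rough paths, \emph{J. Funct. Anal.} 216 (2004).
\bibitem{HM} S.~Heinrich and B.~Milla, The randomized complexity of initial value problems, \emph{J. Complexity} 24 (2008).
\bibitem{KP} H.~Kesten and G.~C. Papanicolaou, A limit theorem for stochastic acceleration, \emph{Comm. Math. Phys.} 78 (1980).
\bibitem{KW} R.~Kruse and Y.~Wu, Error analysis of randomized Runge-Kutta methods for differential equations with time-irregular coefficients, arXiv:1701.03444.
\bibitem{PS} M.~Pramanik and A.~Seeger, $L^p$ regularity of averages over curves and bounds for associated maximal operators, \emph{Amer. J. Math.} 129 (2007).
\bibitem{SL} R.~Shen and Y.~T. Lee, The randomized midpoint method for log-concave sampling, \emph{NeurIPS} (2019).
\bibitem{St} G.~Stengle, Numerical methods for systems with measurable coefficients, \emph{Appl. Math. Lett.} 3 (1990).
\bibitem{Kin} \emph{Strong well-posedness of kinetic SDEs with spatially $1/2$-H\"older drifts}, arXiv:2612.34720.
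\bibitem{Adams} \emph{When Adams methods meet randomization: higher-order convergence and strong probabilistic stability}, arXiv:2612.44467.
\end{thebibliography}

\end{document}
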